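# Storm Envelopes for Brown–Resnick Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Brown–Resnick process on $\mathbb R^d$ whose variogram grows faster than logarithmically is a maximum of randomly placed storms, which are usually centred at their peaks. We ask how fast the storms can be made to decay when the centres are chosen freely. For all such variograms, a deterministic condition in Hilbert space decides which regular decay profiles are attainable, up to a factor $1+o(1)$ in the exponent. If the variogram is a power of a norm, the storms can be placed almost surely under a polynomial multiple of $\chi(2t)$, where $\chi$ is the tail correlation function. This covers every nondegenerate self-similar variogram of index $\alpha\ge1$. No even envelope with convex level sets has a better exponent. For each $\alpha<1$, this rate is impossible for some self-similar variogram in the plane. For the variograms $|t|^\alpha$, $0<\alpha<2$, we determine the least truncation error on a fixed cube up to a polynomial factor and, for $d\ge2$, the sharp simulation margin around large cubes.

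## Preface

Brown–Resnick processes are a standard model for spatial extremes. The rainfall model of [BHZ] is one example. On a large region it is natural to simulate such a process as a maximum of storms with random centres, heights and shapes.

Oesting's thesis [Oe] develops this method from a representation in [KSH]. Each Gaussian path is shifted so that its maximum lies at the origin, and storms centred more than a margin $r$ outside the region are discarded. For Brownian motion on a lattice, the resulting error is bounded in [Oe, Propositions 3.13 and 3.14], where the better bound has a leading term of order $e^{-\sqrt r}$. See also [OKS] and, for the law of the Brownian shapes, [EKS].

The peak is only one possible centre. Other choices are known to give the same process [DM, BP, Has], but it does not seem to have been asked which is best. This leads to the question of the present paper: *how tightly can the storms of a Brown–Resnick process be concentrated around their centres?*

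There is a simple obstacle. A storm that is large at two sites a distance $2r$ apart is centred at least $r$ away from one of them. One therefore cannot expect storms to decay faster than the tail correlation at twice the distance. We show that for a large class of variograms this is the only obstacle, even for an almost sure bound.

Chapter 1 provides the basic notions. Chapter 2 characterises the attainable envelopes for every variogram of superlogarithmic growth (Theorem 2.3). Chapter 3 shows that $\chi(2t)^{1-o(1)}$ is attainable for three classes of variograms with convex level sets (Theorem 3.4), with only a polynomial loss for powers of norms (Theorem 3.5). Without convexity, three sites can obstruct this rate (Theorem 3.7). Chapter 4 derives error estimates for isotropic power variograms and shows that centring at the peak is not optimal for them when $\alpha<2$. Running times are not studied; for exact simulation at finitely many sites, see [DM, DEO].

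Several ideas come from earlier work.

- The change of measure in Lemma 2.1 is that of [DY, DM]. Equivariant centres are the anchors of [BP], and reweighting shapes to make them bounded is the idea of [OSZ].
- Choosing a centre amounts to equivariant estimation of a location. On the line, the two-site obstacle and its attainability are studied for statistical models in [Si, Hay].
- Our criterion is an extension property of Kirszbraun type. The weighted inequalities used to verify it are modelled on [WW], and the interpolation argument in Lemma 3.3 is taken from that theory.

## Notation

| Symbol | Meaning |
|---|---|
| $\lvert t\rvert$, $\lVert t\rVert$ | Euclidean norm and a general norm on $\mathbb R^d$ |
| $\lVert x\rVert_2$ | $L^2$-norm of a random variable |
| $L(t)$ | $\sqrt{\log(2+\lvert t\rvert)}$ |
| $\Phi$ | standard normal distribution function |
| $e_1$ | first unit vector |
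| $f\sim g$ | $f(t)/g(t)\to1$ as $\lvert t\rvert\to\infty$ |
| $C$, $C_\delta$ | constants that may change from line to line |

Constants may depend on the variogram and on the profile or representation under discussion. They never depend on the running variables.

## 1 Introduction

### 1.1 Gaussian fields

Let $W$ be a centred Gaussian field on $\mathbb R^d$ with continuous paths, stationary increments and $W(0)=0$. We call $\sigma^2(t)=\operatorname{Var}W(t)$ its variogram; this is $2\gamma$ in the notation of [Oe]. Throughout we assume
$$\sigma^2(t)/\log|t|\to\infty\qquad(|t|\to\infty).\tag{1.1}$$
The function $\sigma$ is even, subadditive and uniformly continuous. Put $\xi=W-\sigma^2/2$.

Let $\mathcal H$ be the closed linear span of the variables $W(t)$ in $L^2$. For $x\in\mathcal H$ define
$$h_x(t)=\mathbb E[xW(t)],\qquad D_x(t)=\|x-W(t)\|_2,\qquad f_x=h_x-\tfrac12\sigma^2=\tfrac12\big(\|x\|_2^2-D_x^2\big).$$
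Note that $|D_x(t)-D_x(t')|\le\sigma(t-t')$. For measurable $G\ge0$, the Cameron–Martin formula gives
$$\mathbb E\,G(\xi)=\mathbb E\big[e^{-x-\|x\|_2^2/2}G(W+f_x)\big],\qquad \mathbb E\big[e^xG(\xi)\big]=e^{\|x\|_2^2/2}\,\mathbb E\,G(W+f_x).\tag{1.2}$$
If $v$ is a probability vector and $\bar x=\sum_iv_iW(t_i)$, then
$$\sum_iv_iD_x(t_i)^2=\|x-\bar x\|_2^2+\frac12\sum_{i,j}v_iv_j\sigma^2(t_i-t_j).\tag{1.3}$$
Taking $x=W(t)$ shows that $f_{\bar x}(t)=\mathrm{const}-\frac12\sum_iv_i\sigma^2(t-t_i)$.

**Lemma 1.1.** *Almost surely $\xi\sim-\sigma^2/2$ and $\int e^\xi<\infty$. Moreover, there is a closed set $B\subset C(\mathbb R^d)$ with the following properties.*

1. *For all $\delta>0$ and $w\in B$ we have $|w|\le\delta\sigma^2+C_\delta$.*
2. *For $s\ge0$, the set $B_s=\{w+h_x:w\in B,\ \|x\|_2\le s\}$ satisfies $\mathbb P(W\notin B_s)\le e^{-s^2/2}$.*

*Proof.* For $z\in\mathbb Z^d$, the maximum of $|W-W(z)|$ over $z+[0,1]^d$ has a Gaussian tail that does not depend on $z$. By the Borel–Cantelli lemma, $\sup_t|W(t)|/((1+\sigma(t))L(t))$ is almost surely finite. Since $L=o(\sigma)$, the first assertion follows.

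Choose $C_0$ such that $B=\{w:|w|\le C_0(1+\sigma)L\}$ has probability at least $1/2$. Then property 1 holds. The Gaussian isoperimetric inequality [Bo] states that $\mathbb P(W\in B)\ge1/2$ implies $\mathbb P(W\in B_s)\ge\Phi(s)$, which gives property 2. ∎

### 1.2 Brown–Resnick processes and storms

Let $(X_i)$ be a Poisson process with intensity $e^{-y}dy$, and let $\xi_i$ be independent copies of $\xi$. The *Brown–Resnick process* is $Z=\max_i(X_i+\xi_i)$. The functions $X_i+\xi_i$ form a Poisson process on $C(\mathbb R^d)$ with intensity
$$\mu(G)=\int_{\mathbb R}e^{-y}\,\mathbb E\,G(y+\xi)\,dy.$$
The measure $\mu$ is determined by the law of $Z$ and is translation invariant ([KSH]; [Oe, Satz 2.11]). The *tail correlation function* is
$$\chi(t)=\mu\big(f(0)>0,\ f(t)>0\big)=2\big(1-\Phi(\sigma(t)/2)\big).$$
It satisfies
$$\chi(t)\le e^{-\sigma^2(t)/8}\le C(1+\sigma(t))\chi(t).\tag{1.4}$$

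**Definition 1.2.** A *representation* of $Z$ (as a mixed moving maximum) consists of a number $\lambda>0$ and a probability measure $Q$ on $C(\mathbb R^d)$ such that $\mu$ is the image of $\lambda\,ds\,e^{-u}du\,Q(dF)$ under $(s,u,F)\mapsto u+F(\cdot-s)$.

Given a representation, we realise the process as
$$Z(t)=\max_i\big(U_i+F_i(t-S_i)\big),$$
where the *storms* $(S_i,U_i,F_i)$ form a Poisson process with the above intensity. We call $S_i$ the centre and $F_i$ the shape, and we write
$$p(t)=\lambda\,\mathbb E_Qe^{F(t)}.$$
This is a probability density, because $\int p=\mu(f(0)>0)=1$.

## 2 Representations with a Deterministic Envelope

### 2.1 Construction

Let $\ell:\mathbb R^d\to\mathbb R$ be continuous with $\ell(t)\to\infty$ as $|t|\to\infty$. We cover a path $f$ by the lowest possible translate of $-\ell$. Its height is
$$\Psi(f)=\inf_{a}\ \sup_t\big(f(t)+\ell(t-a)\big).$$
The supremum is jointly lower semicontinuous in $(f,a)$ and is at least $f(0)+\ell(-a)$. Hence, if $\Psi(f)<\infty$, the minimisers form a nonempty compact set that depends measurably on $f$. Let $A(f)$ be its lexicographically first point. Then
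$$\Psi(u+f(\cdot-s))=u+\Psi(f),\qquad A(u+f(\cdot-s))=s+A(f).$$

**Lemma 2.1.** *There is a representation with $F\le-\ell$ $Q$-almost surely if and only if*
$$\lambda_\ell:=\mathbb E\Big[e^{\Psi(\xi)}\Big/\int e^\xi\Big]<\infty.$$
*If $\Psi(\xi)<\infty$ almost surely, then $\lambda_\ell=\mu(A\in[0,1]^d,\ \Psi>0)$.*

*Proof.* Suppose that $\Psi(\xi)<\infty$ almost surely, and put $F_\xi=\xi(\cdot+A(\xi))-\Psi(\xi)$. Then $F_\xi\le-\ell$. Insert $1=\int e^{f(s)}ds/\int e^f$ into $\mu(G)$ and use translation invariance. This gives
$$\mu(G)=\iint e^{-y}\,\mathbb E\Big[\frac{G(y+\xi(\cdot-s))}{\int e^\xi}\Big]dy\,ds=\iint e^{-u}\,\mathbb E\Big[\frac{e^{\Psi(\xi)}}{\int e^\xi}\,G\big(u+F_\xi(\cdot-s)\big)\Big]du\,ds,$$
where we shifted $y$ by $\Psi(\xi)$ and $s$ by $A(\xi)$. The choice $G=\mathbf 1\{A\in[0,1]^d,\Psi>0\}$ proves the last assertion. If $\lambda_\ell<\infty$, take $\lambda=\lambda_\ell$, and let $Q$ be the law of $F_\xi$ under the density $e^{\Psi(\xi)}/(\lambda_\ell\int e^\xi)$.

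Conversely, let a representation satisfy $F\le-\ell$, so that $\Psi(F)\le0$. Evaluating $\mu$ on $G(f)=\mathbf 1\{f(0)>0\}e^{\Psi(f)}/\int e^f$ in both ways gives $\lambda_\ell=\lambda\mathbb E_Qe^{\Psi(F)}\le\lambda$. ∎

### 2.2 A geometric criterion

**Definition 2.2.** A *profile* is a uniformly continuous function $m:\mathbb R^d\to[0,\infty)$ with $m(t)^2/\log|t|\to\infty$. It is *attainable* if there are a continuous function $\ell\sim m^2/2$ and a representation with $F\le-\ell$ almost surely.

The next theorem shows that bounds in mean and almost sure bounds lead to the same profiles. It also removes all randomness from the problem.

**Theorem 2.3.** *Assume (1.1). For a profile $m$, the following are equivalent.*

*(a) $m$ is attainable.*

*(b) Some representation satisfies $p\le C_\varepsilon e^{-(1-\varepsilon)m^2/2}$ for all $\varepsilon\in(0,1)$.*

*(c) There are constants $C_\varepsilon$ such that for every $x\in\mathcal H$ there is a point $a\in\mathbb R^d$ with*
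$$(1-\varepsilon)\,m(t-a)^2\le\|x-W(t)\|_2^2+C_\varepsilon\qquad\text{for all }t\in\mathbb R^d,\ \varepsilon\in(0,1).$$

*Proof.* Clearly (a) implies (b).

*(b) implies (c).* Fix $x$, and let $z_0$ minimise $D_x$ on $\mathbb Z^d$. Then $\sigma(z-z_0)\le2D_x(z)$ for $z\in\mathbb Z^d$. Choose $K$ with $\sum_ze^{-K^2L(z)^2/2}\le1/2$ and set
$$g_z=\tfrac12D_x(z)^2+K\,D_x(z)\,L(z-z_0).$$
By (1.1), $2g_z\le(1+\delta)D_x(z)^2+C_\delta$ for every $\delta>0$.

We estimate $J=\mu\big(\inf_z(f(z)+g_z)>0\big)$ in two ways. By (1.2),
$$J=\mathbb E\inf_ze^{\xi(z)+g_z}=\mathbb E\exp\Big(\inf_z\big(W(z)-x+K\,D_x(z)L(z-z_0)\big)\Big).$$
The variable $W(z)-x$ is centred normal with standard deviation $D_x(z)$. So the last infimum is nonnegative with probability at least $1/2$, and $J\ge1/2$. On the other hand,
$$J=\lambda\int\mathbb E_Q\inf_ze^{F(z-s)+g_z}\,ds\le\int\inf_ze^{g_z}p(z-s)\,ds.$$
Choose $c_0>0$ with $c_0\int(2+|s|)^{-d-1}ds<1/2$. Comparing integrals, we find a point $a$ with
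$$\inf_ze^{g_z}p(z-a)\ge c_0(2+|z_0-a|)^{-d-1}.$$
Together with (b), this gives, for all $z\in\mathbb Z^d$ and $\delta\in(0,1)$,
$$(1-\delta)m(z-a)^2\le(1+\delta)D_x(z)^2+2(d+1)L(z_0-a)^2+C_\delta.\tag{2.1}$$

Take $z=z_0$ and $\delta=1/2$. Since $L=o(m)$, we obtain $m(z_0-a)^2\le6D_x(z_0)^2+C$. Hence $L(z_0-a)^2\le\delta D_x(z)^2+C_\delta$ for all $z$ and $\delta$. Inserting this into (2.1) proves (c) for $t\in\mathbb Z^d$. Both $m$ and $D_x$ vary by at most $C$ on a unit cube, so (c) holds for all $t$.

*(c) implies (a).* Consider a path of $W$ in $B_s$. Then $\xi=w+f_x$ with $w\in B$ and $\|x\|_2\le s$. Let $a$ be the point that (c) assigns to $x$. Fix $t$ and write $D=D_x(t)$.

On the cubes $t+[0,1]^d$ and $[0,1]^d$ we have $\sigma\le s+D+C$, and $D_x$ varies by at most $C$ on each. By Lemma 1.1, $\xi$ therefore differs from $f_x(t)$ on the first cube, and from $f_x(0)=0$ on the second, by at most
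$$E=\delta(s^2+D^2)+C_\delta.$$
For $\varepsilon\in(0,1/2)$ it follows that
$$\log\int e^\xi\ge\max(f_x(t),0)-E\ge\varepsilon f_x(t)-E.$$
We have $f_x(t)\le(s^2-D^2)/2$ and $1-3\varepsilon\le(1-2\varepsilon)(1-\varepsilon)$. With (c) and $\delta=\varepsilon/8$ we get
$$\begin{aligned}\xi(t)+\frac{1-3\varepsilon}2m(t-a)^2-\log\int e^\xi&\le\frac{1-\varepsilon}2(s^2-D^2)+\frac{1-2\varepsilon}2D^2+2E+C_\varepsilon\\&\le\frac{1-\varepsilon/2}{2}\,s^2+C'_\varepsilon.\end{aligned}\tag{2.2}$$
Here $a$ depends neither on $t$ nor on $\varepsilon$.

Let $S$ be the least integer $s\ge0$ with $W\in B_s$, and let $\varepsilon_n=1/(3n)$. By Lemma 1.1,
$$M_n=\mathbb E\exp\big(\tfrac12(1-\varepsilon_n/2)S^2+C'_{\varepsilon_n}\big)<\infty.$$
Define $\ell$ by
$$e^{\ell}=\sum_{n\ge2}\frac{2^{-n}}{1+M_n}\,e^{(1-1/n)m^2/2}.$$
Then $\ell$ is continuous and $\ell\sim m^2/2$. By (2.2), $\lambda_\ell\le\sum_n2^{-n}M_n/(1+M_n)<\infty$, so Lemma 2.1 applies. ∎

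From now on put
$$m_*(t)=\tfrac12\sigma(2t).$$
By (1.4), this profile corresponds to the envelope $e^{F(t)}\le\chi(2t)^{1-o(1)}$.

**Corollary 2.4.** *Assume (1.1).*

1. *The profile $\sigma/2$, corresponding to $\chi(t)^{1-o(1)}$, is always attainable.*
2. *If an attainable profile $m$ is even and has convex sublevel sets, then $\limsup_{|t|\to\infty}m(t)/m_*(t)\le1$.*

*Proof.* For 1, let $a$ minimise $D_x$. Then $\sigma(t-a)\le D_x(t)+D_x(a)\le2D_x(t)$.

For 2, apply (c) to $x=(W(t)+W(-t))/2$, for which $D_x(\pm t)=m_*(t)$. Since $t$ is the midpoint of $t-a$ and $t+a$, we have $m(t)\le\max\{m(t-a),m(-t-a)\}$. ∎

## 3 The Envelope $\chi(2t)$

In Sections 3.1 and 3.2, the variogram has the form $\sigma(t)=\rho(\|t\|)$ for a norm $\|\cdot\|$, and one of the following holds:

- **(V1)** the norm is Euclidean and $\rho$ is concave;
- **(V2)** $\rho^2$ is concave;
- **(V3)** $\rho(r)^2=r^\alpha$ with $1\le\alpha\le2$.

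In each case $\rho$ is concave with $\rho(0)=0$. By (1.1) it is unbounded, hence strictly increasing.

Suppose that a variogram is homogeneous of degree $\alpha$. Then $e^{-\sigma^2}$ is the characteristic function of a symmetric $\alpha$-stable law, so
$$\sigma^2(t)=\int|\langle t,\omega\rangle|^\alpha\,\Gamma(d\omega)\tag{3.1}$$
for a finite measure $\Gamma$ on the unit sphere [ST, Chapter 2]. By Minkowski's inequality, (V3) therefore contains *every* variogram that is homogeneous of degree $\alpha\ge1$ and vanishes only at $0$.

### 3.1 Balanced configurations

**Definition 3.1.** A vector $u$ *norms* $y$ if $u$ has dual norm at most $1$ and $\langle u,y\rangle=\|y\|$. A tuple $y_0,\dots,y_d$ is *balanced* if $\sum_iw_iu_i=0$ for a probability vector $w$ and vectors $u_i$ norming $y_i$. Repetitions are allowed.

**Lemma 3.2.** *Let $f$ be continuous on a nonempty compact set $T\subset\mathbb R^d$, and let $k$ be continuous and strictly increasing. Suppose that $a$ is a local minimiser of*
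$$a'\mapsto\max_{t\in T}\big(f(t)+k(\|t-a'\|)\big).$$
*Then the maximum for $a'=a$ is attained at points $t_0,\dots,t_d$ such that $(t_i-a)_i$ is balanced.*

*Proof.* Let $U$ be the compact set of vectors that norm $t-a$ for some maximiser $t$. By Carathéodory's theorem it suffices to show that $0\in\operatorname{conv}U$. Otherwise there is a vector $e$ with $\langle u,e\rangle>0$ for all $u\in U$.

Let $t_n$ be a maximiser for $a_n=a+e/n$, and let $u_n$ norm $t_n-a_n$. For large $n$, minimality of $a$ gives
$$\|t_n-a_n\|\ge\|t_n-a\|\ge\langle u_n,t_n-a\rangle=\|t_n-a_n\|+\langle u_n,e\rangle/n.$$
Thus $\langle u_n,e\rangle\le0$. A limit point of $(t_n,u_n)$ yields $u\in U$ with $\langle u,e\rangle\le0$, a contradiction. ∎

The following inequality is the reason why additional sites create no new obstacle.

**Lemma 3.3.** *Assume (V1), (V2) or (V3). For every balanced tuple $(y_i)$ there is a probability vector $v$ with*
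$$\frac12\sum_{i,j}v_iv_j\,\sigma^2(y_i-y_j)\ge\sum_iv_i\,m_*(y_i)^2.\tag{3.2}$$

*Proof.* If some $y_i$ vanishes, put all the mass on it. Otherwise take $w_i,u_i$ from Definition 3.1, and write $r_i=\|y_i\|$, $m_i=\rho(2r_i)/2$ and $z_{ij}=\|y_i-y_j\|$.

In the first two cases we find numbers $\theta_{ij}$ with $\sum_{i,j}w_iw_j\theta_{ij}\le0$ and
$$\rho(z_{ij})^2\ge m_i^2+m_j^2-2m_im_j\theta_{ij}.\tag{3.3}$$
Summing (3.3) with $v_i$ proportional to $w_i/m_i$ then gives (3.2). To check (3.3), we assume $r_i\ge r_j$ and regard $z=z_{ij}$ as a variable in $[r_i-r_j,r_i+r_j]$.

*Case (V1).* Take
$$\theta_{ij}=\langle u_i,u_j\rangle=\frac{r_i^2+r_j^2-z^2}{2r_ir_j}.$$
Then $\sum w_iw_j\theta_{ij}=0$. The right side of (3.3) is affine in $z^2$. The left side is concave in $z^2$, since its right derivative $\rho'(z)\rho(z)/z$ is nonincreasing. So it suffices to check the endpoints.

At $z=r_i+r_j$ we have $\theta_{ij}=-1$, and $\rho(z)\ge m_i+m_j$ by concavity. At $z=r_i-r_j$ we have $\theta_{ij}=1$, and $0\le m_i-m_j\le\rho(2z)/2\le\rho(z)$ by subadditivity.

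*Case (V2).* Take
$$\theta_{ij}=\frac{r_i-z}{2r_j}+\frac{r_j-z}{2r_i}.$$
For every $j$,
$$\sum_iw_iz_{ij}\ge\sum_iw_i\langle u_i,y_i-y_j\rangle=\sum_iw_ir_i,$$
so $\sum w_iw_j\theta_{ij}\le0$. The right side of (3.3) is now affine in $z$ and the left side is concave in $z$.

At the upper endpoint $\theta_{ij}=-1$, as before. At the lower endpoint $\theta_{ij}=r_j/r_i$. Concavity gives $m_i-m_j\le m_i(1-r_j/r_i)$, so the right side of (3.3) equals
$$(m_i-m_j)^2+2m_im_j\Big(1-\frac{r_j}{r_i}\Big)\le2m_i^2\Big(1-\frac{r_j}{r_i}\Big)=\frac{r_i-r_j}{2r_i}\,\rho(2r_i)^2\le\rho(r_i-r_j)^2.$$

*Case (V3).* Take $v_i$ proportional to $w_ir_i^{1-\alpha}$, and let $\bar y=\sum_iv_iy_i$. Convexity gives $\|y_i-\bar y\|^\alpha\ge r_i^\alpha-\alpha r_i^{\alpha-1}\langle u_i,\bar y\rangle$. Hence
$$\sum_iv_i\|y_i-\bar y\|^\alpha\ge\sum_iv_ir_i^\alpha.\tag{3.4}$$

Consider the operator $(Pg)_i=\sum_jv_j(g_{ij}-g_{ji})$ from $L^q(v\otimes v)$ to $L^q(v)$. Its norm is at most $2$ for $q=1$. It is at most $\sqrt2$ for $q=2$, because the adjoint sends $(b_i)$ to $(b_i-b_j)$. By the Riesz–Thorin theorem, the norm is at most $2^{1/\alpha}$ for $q=\alpha$.

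Apply this to $g_{ij}=\langle y_i-y_j,\omega\rangle$, for which $(Pg)_i=2\langle y_i-\bar y,\omega\rangle$. Integrating by means of (3.1) gives
$$2^\alpha\sum_iv_i\|y_i-\bar y\|^\alpha\le2\sum_{i,j}v_iv_j\|y_i-y_j\|^\alpha.$$
Together with (3.4) and $m_i^2=2^{\alpha-2}r_i^\alpha$, this proves (3.2). ∎

### 3.2 Variograms with convex level sets

**Theorem 3.4.** *Assume (1.1) and one of (V1)–(V3). Then $m_*$ is attainable. Consequently, an even profile $m$ with convex sublevel sets is attainable if and only if $\limsup_{|t|\to\infty}m(t)/m_*(t)\le1$.*

*Proof.* Fix $x\in\mathcal H$. We show that the compact sets $\{a:m_*(t-a)\le D_x(t)\}$, $t\in\mathbb R^d$, have a common point. It suffices to treat $t$ in a finite set $T$.

Let $a$ minimise $\max_{t\in T}(m_*(t-a)-D_x(t))$, and suppose that the minimum is positive. Lemma 3.2 gives points $t_i$ with $m_*(t_i-a)>D_x(t_i)$ such that $(t_i-a)_i$ is balanced. By (1.3) and Lemma 3.3,
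$$\sum_iv_iD_x(t_i)^2\ge\frac12\sum_{i,j}v_iv_j\sigma^2(t_i-t_j)\ge\sum_iv_im_*(t_i-a)^2>\sum_iv_iD_x(t_i)^2.$$
This is a contradiction, so $m_*$ satisfies (c) of Theorem 2.3. So does every profile with $\limsup m/m_*\le1$. The converse is Corollary 2.4. ∎

For powers of norms, the loss can be reduced to a polynomial factor.

**Theorem 3.5.** *Let $\sigma^2(t)=\|t\|^\alpha$ be a variogram, where $\|\cdot\|$ is a norm and $0<\alpha\le2$. Put $N=2d^2+3d+1$. Then there is a representation in which, almost surely,*
$$e^{F(t)}\le C(1+|t|)^{N+1}\chi(2t)\qquad\text{for all }t\in\mathbb R^d,$$
*with a deterministic constant $C$.*

*Proof.* If $\alpha=2$, then $W$ is linear, and $\xi$ is a translate of $-\sigma^2/2$ plus a constant. Lemma 2.1 applies with $\ell=\sigma^2/2$.

Let $\alpha<2$, so that $c:=2^{\alpha-3}<1/2$. Either (V2) or (V3) holds. Put $k(r)=cr^\alpha-N\log(1+r)$ for $r\ge r_0$, where $r_0$ is so large that $k$ is strictly increasing there. Extend $k$ linearly with slope $1$ to $[0,r_0]$, and let $\ell(t)=k(\|t\|)$. By (1.4) and Lemma 2.1, it suffices to show that $\lambda_\ell<\infty$.

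*Step 1: contact points.* Call $(a,t_0,\dots,t_d)$ *admissible* if $a\in[0,1]^d$ and the tuple $y_i=t_i-a$ is balanced. Its *size* is $r=\max_i\|y_i\|$.

Since $c<1/2$, Lemma 1.1 shows that $f(t)+\ell(t-a)\to-\infty$, locally uniformly in $a$, for $\mu$-almost every $f$. Thus $\Psi(f)<\infty$, and Lemma 3.2 applies with a large ball $T$. If $A(f)\in[0,1]^d$ and $\Psi(f)>0$, there is therefore an admissible tuple with
$$f(t_i)>-\ell(t_i-a)\qquad(i=0,\dots,d).\tag{3.5}$$

*Step 2: weights.* We claim that every admissible tuple has a probability vector $v$ with
$$\sum_iv_i\ell(y_i)-\frac14\sum_{i,j}v_iv_j\sigma^2(y_i-y_j)\le C-N\log(1+r).\tag{3.6}$$
Fix $\varepsilon>0$ with $c<(1-\varepsilon)/2$. Then fix $\eta\in(0,1)$ so small that
$$\kappa=\tfrac12\varepsilon(1-\varepsilon)(1-\eta)^\alpha-c\varepsilon-c\eta^\alpha>0.$$
If some $\|y_j\|\le\eta r$, put mass $1-\varepsilon$ on $y_j$ and mass $\varepsilon$ on a point of norm $r$. The left side of (3.6) is then at most $C-\kappa r^\alpha$.

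Otherwise take $v$ from Lemma 3.3. Since $\ell(y)\le\frac12m_*(y)^2-N\log(1+\|y\|)+C$, the left side is at most $C-N\log(1+\eta r)$. Both cases give (3.6).

*Step 3: summation.* For $R=1,2,4,\dots$, consider the admissible tuples with $R\le1+r<2R$. Sort them according to the cubes of a grid of mesh $1/R$ that contain their $d+2$ entries. There are at most $CR^{d+2d(d+1)}=CR^{N-1}$ nonempty classes.

Fix a class, a representative $(a,t_0,\dots,t_d)$ and its vector $v$. Let $J_i$ be the cube containing $t_i$. Within distance $O(R)$ of the origin, $\ell$ and $\sigma^2$ vary by at most $C$ on sets of diameter $O(1/R)$. So if $f$ satisfies (3.5) for any member of the class, then
$$\sum_iv_i\sup_{J_i}f>-\sum_iv_i\ell(y_i)-C.$$
This event has $\mu$-measure
$$\exp\Big(C+\sum_iv_i\ell(y_i)\Big)\;\mathbb E\exp\Big(\sum_iv_i\sup_{J_i}\xi\Big).$$
Use (1.2) and (1.3) with $\bar x=\sum_iv_iW(t_i)$. The expectation becomes
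$$\exp\Big(-\frac14\sum_{i,j}v_iv_j\sigma^2(t_i-t_j)\Big)\;\mathbb E\exp\Big(\sum_iv_i\big[\sup_{J_i}(W+f_{\bar x})-(W+f_{\bar x})(t_i)\big]\Big).$$
The function $f_{\bar x}$ varies by at most $C$ on each $J_i$. By convexity of the exponential and stationarity of the increments, the last expectation is at most $C\,\mathbb E\exp(\max_{[-1,1]^d}W)<\infty$.

By (3.6), each class thus contributes at most $CR^{-N}$. Hence
$$\lambda_\ell=\mu(A\in[0,1]^d,\Psi>0)\le C\sum_RR^{-1}<\infty.\qquad∎$$

**Remark 3.6.** An additive constant in $F$ can be absorbed into $\lambda$. The classical process, with $W$ a Brownian motion, therefore has a representation with
$$F(t)\le-|t|/4+6\log(1+|t|)\qquad\text{for all }t.$$
The variogram $|t_1|+|t_2|$ of [BHZ] is also covered. No attempt was made to optimise $N$.

### 3.3 An obstacle formed by three sites

**Theorem 3.7.** *Let $0<\alpha<1$. For all sufficiently large $\Lambda$, the profile $m_*$ is not attainable for the planar variogram*
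$$\sigma^2(t)=|t_1|^\alpha+|t_2|^\alpha+\Lambda|t_1+t_2|^\alpha.$$
*In particular, no representation satisfies $p(t)\le C_\varepsilon\chi(2t)^{1-\varepsilon}$ for all $\varepsilon\in(0,1)$.*

*Proof.* The function $\sigma^2$ is the variogram of a sum of three independent fractional Brownian motions. Let $q_0=(0,0)$, $q_1=(2,0)$, $q_2=(0,2)$ and
$$x_r=\tfrac12W(rq_0)+\tfrac14W(rq_1)+\tfrac14W(rq_2).$$
By (1.3),
$$D_{x_r}(rq_0)^2=2^{\alpha-2}r^\alpha(\Lambda+\tfrac12),\qquad D_{x_r}(rq_1)^2=D_{x_r}(rq_2)^2=2^{\alpha-2}r^\alpha(\Lambda+\tfrac52).$$

Suppose that $m_*$ is attainable. Apply (c) to $x_r$, divide the resulting points by $r$, and pass to a convergent subsequence as $r\to\infty$. Since $m_*^2=2^{\alpha-2}\sigma^2$, the limit $a=(a_1,a_2)$ satisfies
$$\sigma^2(a)\le\Lambda+\tfrac12,\qquad\sigma^2(q_i-a)\le\Lambda+\tfrac52\quad(i=1,2).\tag{3.7}$$
By symmetry assume $a_1\le a_2$, and put $z=a_1+a_2$. Both $|z|^\alpha$ and $|2-z|^\alpha$ are at most $1+3/\Lambda$. Hence $z=1+O(1/\Lambda)$ and $|z|^\alpha+|2-z|^\alpha=2+O(1/\Lambda^2)$. Adding the inequalities (3.7) for $q_0$ and $q_1$ gives
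$$|a_1|^\alpha+2|a_2|^\alpha+|2-a_1|^\alpha\le3+O(1/\Lambda).$$
If this held for arbitrarily large $\Lambda$, a further limit would give a number $\beta\le1/2$ with
$$\varphi(\beta):=|\beta|^\alpha+2(1-\beta)^\alpha+(2-\beta)^\alpha\le3.$$

For $\beta\le0$, however, $\varphi(\beta)\ge2+2^\alpha>3$. Next, $\varphi(1/2)=3\cdot2^{-\alpha}+(3/2)^\alpha$ is strictly convex in $\alpha$ and equals $3$ at $\alpha=1$ and $\alpha=2$. So it exceeds $3$ for $\alpha<1$. Since $\varphi$ is concave on $[0,1/2]$, it exceeds $3$ there too. This contradiction proves the first assertion. The second follows from Theorem 2.3 and (1.4). ∎

## 4 Error Estimates

In this chapter $\sigma^2(t)=|t|^\alpha$ with $0<\alpha<2$, and $c=2^{\alpha-3}$. Given a representation and a Borel set $I$, we approximate $Z$ as in [Oe] by
$$Z^I(t)=\max_{i:\,S_i\in I}\big(U_i+F_i(t-S_i)\big).$$

### 4.1 Approximation at one site

**Lemma 4.1.** *Every representation satisfies*
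$$\mathbb P\big(Z^I(t)\ne Z(t)\big)=\int_{s\notin I}p(t-s)\,ds\qquad\text{and}\qquad\int_{|t_1|>r}p(t)\,dt\ge\chi(2re_1)\quad(r>0).$$

*Proof.* The pairs $(S_i,U_i+F_i(t-S_i))$ form a Poisson process with intensity $p(t-s)\,ds\,e^{-y}dy$. So the centre of the highest storm at $t$ has density $p(t-\cdot)$. For the inequality,
$$\chi(2re_1)=\lambda\int\mathbb E_Q\min\big(e^{F(s+re_1)},e^{F(s-re_1)}\big)ds\le\int_{s_1>0}p(s+re_1)\,ds+\int_{s_1<0}p(s-re_1)\,ds.\qquad∎$$

Write $\varepsilon(r)=\int_{|t|>r}p$ for the error at one site when centres within distance $r$ are kept. Every representation has $\varepsilon(r)\ge e^{-(c+o(1))r^\alpha}$, and that of Theorem 3.5 attains this rate.

For comparison we treat the representation of [KSH] and [Oe, Satz 2.14], in which the first maximiser $T(F)$ of each shape is $0$. For $d=1$, the variable $T(\xi)$ is familiar from cusp estimation [DKKN]. An elementary bound is enough here.

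**Proposition 4.2.** *For the representation centred at the peak, $\limsup_{r\to\infty}\big(-r^{-\alpha}\log\varepsilon(r)\big)$ is strictly less than $c$. For $\alpha\le1$ it is at most $1/8$.*

*Proof.* We have $\varepsilon(r)=\mu(f(0)>0,\ |T(f)|>r)=\mathbb P(|T(\xi)|>r)$. Let $\theta\in(1/2,1)$ and $x=\theta W(re_1)$. Then
$$f_x(rt)=\mathrm{const}-\tfrac12r^\alpha\big((1-\theta)|t|^\alpha+\theta|t-e_1|^\alpha\big).$$
This function has a unique maximiser $t=\tau e_1$. For $\alpha\le1$ we have $\tau=1$. For $\alpha>1$, the number $\tau$ solves $(1-\theta)\tau^{\alpha-1}=\theta(1-\tau)^{\alpha-1}$.

Fix $\tau'\in(0,\tau)$. The value $f_x(r\tau e_1)$ exceeds the maximum of $f_x$ on $\{|t|\le r\tau'\}$ by a positive multiple of $r^\alpha$. Both $x$ and $\max_{|t|\le r}|W(t)|$ are of order $r^{\alpha/2}$ in probability. Hence (1.2) gives
$$\varepsilon(r\tau')\ge\exp\big(-(\theta^2/2+o(1))r^\alpha\big).$$
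The upper limit in the statement is therefore at most $\theta^2/(2\tau^\alpha)$.

For $\alpha\le1$, let $\theta\downarrow1/2$. For $\alpha>1$ and $\theta=(1+\delta)/2$,
$$\frac{\theta^2}{2\tau^\alpha}=c\Big(1-\frac{2-\alpha}{\alpha-1}\,\delta+O(\delta^2)\Big),$$
which is less than $c$ for small $\delta>0$. ∎

For $\alpha\le1$, centring at the peak thus needs asymptotically at least twice the radius to reach the same error at one site.

### 4.2 Approximation on a cube

For $b\in\mathbb N$ and $r>0$, let $I=[-b-r,b+r]^d$ and
$$\operatorname{err}(b,r)=\mathbb P\big(Z^I(t)\ne Z(t)\text{ for some }t\in[-b,b]^d\big).$$

**Theorem 4.3.** *Let $\sigma^2(t)=|t|^\alpha$ with $0<\alpha<2$.*

1. *Every representation satisfies $\operatorname{err}(b,r)\ge\frac12\chi(2re_1)$. The representation of Theorem 3.5 satisfies*
$$\operatorname{err}(b,r)\le C\,b^{d-1}(1+r)^{N+d+2}\chi(2re_1).$$
2. *Let $d\ge2$, fix $\kappa>0$, and let $b\to\infty$ with*
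$$r=\frac\kappa2\big(8(d-1)\log b\big)^{1/\alpha}.$$
*If $\kappa>1$, then $\operatorname{err}(b,r)\to0$ for the representation of Theorem 3.5. If $\kappa<1$, then $\operatorname{err}(b,r)\to1$, uniformly over all representations.*

*Proof.* Put $q=\frac12\chi(2re_1)$. By Lemma 4.1, one of the half-spaces $\{t_1>r\}$ and $\{t_1<-r\}$ has $p$-mass at least $q$. Hence one face of $[-b,b]^d$ consists of points $t$ with
$$\int_{s\notin I}p(t-s)\,ds\ge q.\tag{4.1}$$
This proves the lower bound in 1.

For the upper bound, let $J$ be a unit cube. The quantity $\mathbb Ee^{-\min_JZ}$ does not depend on the position of $J$. It is finite, since $Z\ge X_1+\xi_1$, where $X_1$ is the largest Poisson point and $e^{-X_1}$ is standard exponential.

An error on $J$ requires a storm with $S_i\notin I$ for which $U_i-k(\operatorname{dist}(S_i,J))$ is at least the minimum over $J$ of the process formed by the other storms. By the Mecke formula, this has probability at most
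$$\lambda\,\mathbb Ee^{-\min_JZ}\int_{s\notin I}e^{-k(\operatorname{dist}(s,J))}\,ds.$$
Divide $[-b,b]^d$ into unit cubes. At most $Cb^{d-1}$ of them lie at distance $j=0,1,\dots$ from its boundary, and each of these contributes at most $C(1+r+j)^{N+d}e^{-c(r+j)^\alpha}$. Summing over $j$ and using (1.4) proves 1. Since $cr^\alpha=\kappa^\alpha(d-1)\log b$, the case $\kappa>1$ of 2 follows.

Now let $\kappa<1$. Take a grid $G$ of mesh $3r$ in the face on which (4.1) holds. For large $b$, (1.4) gives
$$\sum_{t'\in G\setminus\{t\}}\chi(t-t')\le Ce^{-(3r)^\alpha/8}\le q/2\quad(t\in G),\qquad q\,\#G=b^{(d-1)(1-\kappa^\alpha)+o(1)}\to\infty.$$
Fix $y>0$ and let $G'=\{t\in G:Z^I(t)\le y\}$. By Markov's inequality, $\mathbb P(\#G'<\#G/2)\le2e^{-y}$.

The discarded storms are independent of $G'$. Given $G'$, the number of them that exceed $y$ somewhere on $G'$ is Poisson distributed. By (4.1) and Bonferroni's inequality, its mean is at least $e^{-y}q\,\#G'/2$. Each such storm causes an error, so
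$$1-\operatorname{err}(b,r)\le2e^{-y}+\exp\big(-e^{-y}q\,\#G/4\big).$$
This bound does not depend on the representation. Let $b\to\infty$ and then $y\to\infty$. ∎

**Remark 4.4.** An envelope also allows the margin to be dispensed with. For a compact set $K$, the numbers $U_i-\min_{t\in K}\ell(t-S_i)$ bound the storms on $K$ before their shapes are drawn. For the envelope of Theorem 3.5 they form a Poisson process whose intensity is a finite multiple of $e^{-y}dy$. One can run through them in decreasing order and stop once they fall below the minimum over $K$ of the current approximation, as in [Sch, OSZ]. This gives $Z$ on $K$ exactly after finitely many storms. How to draw efficiently from the shape law $Q$ is left open.

## References

[BHZ] T. A. Buishand, L. de Haan, C. Zhou: On spatial extremes: with application to a rainfall problem. *Ann. Appl. Stat.* 2 (2008).

[Bo] C. Borell: The Brunn–Minkowski inequality in Gauss space. *Invent. Math.* 30 (1975).

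[BP] B. Basrak, H. Planinić: Compound Poisson approximation for regularly varying fields with application to sequence alignment. *Bernoulli* 27 (2021).

[DEO] C. Dombry, S. Engelke, M. Oesting: Exact simulation of max-stable processes. *Biometrika* 103 (2016).

[DKKN] S. Dachian, N. Kordzakhia, Yu. A. Kutoyants, A. Novikov: Estimation of cusp location of stochastic processes: a survey. arXiv:1711.03740.

[DM] A. B. Dieker, T. Mikosch: Exact simulation of Brown–Resnick random fields at a finite number of locations. *Extremes* 18 (2015).

[DY] A. B. Dieker, B. Yakir: On asymptotic constants in the theory of extremes for Gaussian processes. *Bernoulli* 20 (2014).

[EKS] S. Engelke, Z. Kabluchko, M. Schlather: An equivalent representation of the Brown–Resnick process. *Statist. Probab. Lett.* 81 (2011).

[Has] E. Hashorva: Cluster random fields and random-shift representations. *J. Theoret. Probab.*

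[Hay] M. Hayashi: Two non-regular extensions of large deviation bound. arXiv:math/0604197.

[KSH] Z. Kabluchko, M. Schlather, L. de Haan: Stationary max-stable fields associated to negative definite functions. *Ann. Probab.* 37 (2009).

[Oe] M. Oesting: *Simulationsverfahren für Brown-Resnick-Prozesse.* Diploma thesis, Göttingen, 2009. arXiv:0911.4389.

[OKS] M. Oesting, Z. Kabluchko, M. Schlather: Simulation of Brown–Resnick processes. *Extremes* 15 (2012).

[OSZ] M. Oesting, M. Schlather, C. Zhou: On the normalized spectral representation of max-stable processes on a compact set. arXiv:1310.1813.

[Sch] M. Schlather: Models for stationary max-stable random fields. *Extremes* 5 (2002).

[Si] G. L. Sievers: Estimates of location: a large deviation comparison. *Ann. Statist.* 6 (1978).

[ST] G. Samorodnitsky, M. S. Taqqu: *Stable Non-Gaussian Random Processes.* Chapman & Hall, 1994.

[WW] J. H. Wells, L. R. Williams: *Embeddings and Extensions in Analysis.* Springer, 1975.
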